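# Differencing Out Latent Distances in Dyadic Network Formation Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks when unobserved homophily can be differenced out of a logit model of network formation. The dyad fixed effect is the sum of two node effects minus the distance, in a given norm, between two latent positions. The number of nodes is fixed, one transition is observed, and the law of the latent variables given the covariates is unrestricted. For positions on a line, a signed sum over the twelve pentagons on five nodes removes all fixed effects, and no moment on four nodes does. For a general norm, fixed-effect-free moments exist at some network size if and only if the norm is polyhedral. In that case, under a richness condition on the covariates, the coefficients are point identified at a finite network size for every distribution of the heterogeneity. On the line, 54 nodes suffice. For every other norm, including that of the Euclidean plane, the identified set has nonempty interior at every network size when covariates are bounded and heterogeneity has uniformly full support. For city-block distance in $d$ dimensions, the required number of nodes is of order $d\log d$.

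**Keywords:** network formation, latent space, homophily, fixed effects, functional differencing, logit, identification

**JEL Classification:** C14, C23, C31

## 1 Introduction

Fixed-effects methods for networks handle degree heterogeneity well and unobserved homophily poorly. Additive node effects cancel from a comparison of links among four nodes. A distance between latent positions generally does not. One can absorb that distance in an unrestricted dyad effect and difference over time, but this takes several waves of data and discards every time-invariant covariate.

Gao and Niu (2026, Appendix B) reach this point with the dyad effect $\nu_i+\nu_j-|\xi_i-\xi_j|$. They observe that node-balanced comparisons generally leave a latent residual, and they fall back on their bounds for unrestricted dyad effects. The present paper asks whether the residuals of *different* comparisons can cancel one another, and in which latent geometries. We work with logit shocks, a fixed number of nodes and one transition, and we leave the law of $(\nu,\xi)$ given the covariates unrestricted.

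We obtain four results. First, on the line, six node-balanced comparisons on five nodes add up to an exact moment restriction, although none is valid alone. Five is the smallest possible number of nodes.

Second, we classify all finite-dimensional norms. Fixed-effect-free moments exist at some network size exactly when the unit ball is a polytope. With sufficiently rich covariates, the same property is necessary and sufficient for some finite network size to give point identification under every distribution of the heterogeneity.

Third, for city-block distance in $\mathbb R^d$, both conclusions require order $d\log d$ nodes, and that order suffices. A count of dyads against latent parameters would suggest about $2d$.

Fourth, under a polyhedral norm, one transition of a large enough finite network point identifies state dependence and transitivity, provided the initial network has full support.

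### Related Literature

Our starting point is the tetrad logit of Graham (2017) and the related construction of Charbonneau (2017). Bonhomme and Dano (2023) bring functional differencing (Bonhomme, 2012) to networks. Dano, Honoré and Weidner (2025) treat logit models whose fixed effects enter linearly with known loadings. We borrow from this literature the idea of obtaining moments by counting dimensions. Here the loadings depend on the unobserved positions, and we show that a stronger dimension inequality gives global identification.

Chen and Wu (2026) derive a five-node moment for a model with nontransferable utility and scalar node effects. Their determinant on seven dyads is a different identity from ours. The polynomial behind ours is Kelley's pentad from factor analysis (see Drton, Sturmfels and Sullivant, 2007). We are not aware of an earlier use of it to remove latent distances.

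Graham (2016) and Dano, Graham and Sbai Sassi (2026) identify state dependence and transitivity from three transitions under unrestricted dyad effects, and Dano (2023) gives moments that allow covariates. We impose more structure on the dyad effect. In return we need only one transition and can keep time-invariant covariates.

Latent-distance models go back to Hoff, Raftery and Handcock (2002), and Krivitsky et al. (2009) add node effects. Those papers specify distributions for the latent variables. Zeleneev (2026) allows nonparametric latent interactions and obtains identification as the network grows. Our results are exact at a fixed network size.

Section 2 sets up the model. Section 3 treats the line, Section 4 treats general norms, and Section 5 concludes. Proofs are in the Appendix.

## 2 Model Setup

There are $n\ge2$ nodes. The set $E$ of dyads has $N=\binom n2$ elements. Links form according to

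$$
D_{ijt}=\mathbf 1\{Z_{ijt}'\alpha_0+X_{ij,t-1}'\lambda_0+A_{ij}-U_{ijt}\ge0\},\qquad A_{ij}=\nu_i+\nu_j-\|\xi_i-\xi_j\|. \tag{1}
$$

Here $Z_{ijt}$ is any vector of observed dyadic covariates and $X_{ij,t-1}$ is a vector of lagged network statistics. The node effects $\nu_i\in\mathbb R$ and positions $\xi_i\in\mathbb R^d$ are unobserved, and the norm is given.

Except in Remark 4, we use only $t=1$ and drop the date. Write $W_{ij}=(Z_{ij1}',X_{ij0}')'$ and $\theta=(\alpha',\lambda')'$. Omitting $X$ gives a static model.

**Assumption 1 (Logit shocks).** The shocks $(U_e)_{e\in E}$ are i.i.d. standard logistic and independent of $(W,\nu,\xi)$.

Assumption 1 is maintained throughout.

**Observed data.** The researcher knows the law of $(D,W)$, for example from many independent networks of size $n$. The identified set $\Theta_I$ consists of all $\theta$ for which some conditional law of $(\nu,\xi)$ given $W$ reproduces it.

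We identify a graph with its edge set $G\subseteq E$, and write $v(G)=\sum_{e\in G}v_e$ for any dyadic array $v$. Then

$$
\mathbb P(D=G\mid W,\nu,\xi)=\frac{e^{W(G)'\theta_0+A(G)}}{S(W,\theta_0,A)},\qquad S(w,\theta,A)=\sum_{H\subseteq E}e^{w(H)'\theta+A(H)}. \tag{2}
$$

A function $m(G)$ is a *fixed-effect-free moment* at $(w,\theta)$ if it has mean zero under these probabilities, evaluated at $(w,\theta)$, for every $(\nu,\xi)$. Define

$$
L_n=\operatorname{span}\{G\mapsto e^{A(G)}:\nu\in\mathbb R^n,\ \xi\in\mathbb R^{nd}\},\qquad r_n=\dim L_n\le2^N .
$$

By (2), $m$ is fixed-effect-free exactly when $G\mapsto m(G)e^{w(G)'\theta}$ is orthogonal to $L_n$. Next, let

$$
f_\theta(G)=\mathbb P(D=G\mid W)\,e^{-W(G)'\theta}.
$$

If $\theta\in\Theta_I$, then almost surely $f_\theta$ is a mixture of the functions $e^{A(\cdot)}/S$, and so is a strictly positive element of $L_n$. Moreover $f_\theta=e^{\delta(\cdot)}f_{\theta_0}$, where $\delta_e=W_e'(\theta_0-\theta)$. Call $\delta\in\mathbb R^E$ *separating* if no strictly positive $f\in L_n$ satisfies $e^{\delta(\cdot)}f\in L_n$. We have shown the following.

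**Proposition 1 (Reduction to a linear space).**

1. A nonzero fixed-effect-free moment exists if and only if $r_n<2^N$.
2. If $(W_e'(\theta_0-\theta))_{e\in E}$ is separating with positive probability, then $\theta\notin\Theta_I$.

## 3 Latent Positions on a Line

Let $d=1$, with the absolute value as norm, and let $n=5$. A *pentagon* is a cycle $\sigma_1\sigma_2\sigma_3\sigma_4\sigma_5$ through all five nodes. Give it the sign of the permutation $\sigma$. Rotations and reflections of a pentagon are even permutations, so the sign is well defined. There are six pentagons of each sign. Define

$$
m(D,W;\theta)=\sum_{G\text{ pentagon}}\operatorname{sgn}(G)\,\mathbf 1\{D=G\}\,e^{-W(G)'\theta}. \tag{3}
$$

The complement of a pentagon is a pentagon of the opposite sign. Thus (3) adds six comparisons that are completely node-balanced in the sense of Gao and Niu (2026).

**Theorem 1 (Pentad moment).** Let $d=1$.

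1. For $n=5$, $\mathbb E[m(D,W;\theta_0)\mid W,\nu,\xi]=0$.
2. For $n=5$, if $\xi_{\pi_1}\le\dots\le\xi_{\pi_5}$, then
$$
\nabla_\theta\,\mathbb E[m(D,W;\theta)\mid W,\nu,\xi]\Big|_{\theta_0}=\operatorname{sgn}(\pi)\,\kappa\,\big(W_{\pi_1\pi_4}+W_{\pi_2\pi_5}-W_{\pi_1\pi_5}-W_{\pi_2\pi_4}\big),
$$
where $\kappa\ge0$ is a scalar that is positive exactly when $\xi_{\pi_2}<\xi_{\pi_3}<\xi_{\pi_4}$.
3. For $n\le4$, there is no nonzero fixed-effect-free moment.

**Remark 1 (Why the residuals cancel).** Call $i$ and $j$ *twins* if $A_{ik}-A_{jk}$ is the same for all other nodes $k$. Exchanging twins preserves $A(G)$ for every pentagon and reverses its sign. On a line the two leftmost nodes are twins, and (3) does not require knowing which two they are.

Part 1 therefore also holds for distances in a tree. After attaching a pendant edge to each of the five points, which only shifts the node effects, two of them hang from the same branch point. It also holds for at most four latent groups with arbitrary affinities, since two of the five nodes share a group.

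**Remark 2 (Information in the pentad).** The moment is valid on any five nodes of a larger network, whatever its density. Part 2 shows that it picks out, to first order, a tetrad whose latent residual is zero. Averaging over latent orders can cancel this derivative. That happens, for example, when $\theta_0=0$ and the node types are i.i.d. and independent of $W$. We therefore do not claim that five nodes always identify $\theta_0$. The next section gives identification for every law of the heterogeneity.

## 4 Identification under General Latent Geometry

A norm is *polyhedral* if $\|v\|=\max_{k\le K}a_k'v$ for finitely many vectors $a_k$. The city-block and maximum norms are polyhedral. The Euclidean norm is not when $d\ge2$.

### 4.1 Dimension Bounds

A *gradient* of the norm is a value of $\nabla\|\cdot\|$ at a point of differentiability.

**Proposition 2 (Dimension of $L_n$).**

1. If the norm is polyhedral with $K$ pieces, then $r_n\le(nK)^{2nd}n^{2nK}$.
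2. For the city-block norm, $r_n\le(n!)^{2d+1}$.
3. If the norm has $n-1$ gradients whose $2^{n-1}$ subset sums are distinct, then $r_n=2^N$. A nonpolyhedral norm has such gradients for every $n$.

### 4.2 Point Identification

The existence of moments does not by itself identify $\theta_0$. Our positive results use the following condition, which involves only observables.

**Assumption 2 (Rich covariates).** For every $b\ne0$ and every nonzero polynomial $\Psi$ on $\mathbb R^E$, $\mathbb P\big(\Psi((e^{W_e'b})_{e\in E})\ne0\big)>0$.

**Remark 3 (Examples).** Assumption 2 holds if $W$ has a Lebesgue density. It also holds for covariates built from node characteristics $(Z_1,\dots,Z_n)$ that have a joint density, when $W_{ij}$ is either the vector of squared coordinate differences or the Euclidean distance in two or more dimensions. The support may be bounded in all these cases.

Our negative results use the next condition. It holds, for example, if $W$ is bounded and $(\nu,\xi)$ is standard normal and independent of $W$.

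**Assumption 3 (Uniformly full support).** $W$ is bounded. For some $\varepsilon>0$ and some probability measure $\mu$ with full support on $\mathbb R^{n(d+1)}$, the law of $(\nu,\xi)$ given $W$ is almost surely at least $\varepsilon\mu$.

**Proposition 3 (Dimension criteria).**

1. If $r_n^2<2^N$ and Assumption 2 holds, then $\Theta_I=\{\theta_0\}$.
2. If $r_n=2^N$ and Assumption 3 holds, then $\theta_0$ is an interior point of $\Theta_I$.

The square in part 1 has a simple source. The coordinates of a vector in an $r$-dimensional subspace have at most $r$ orders of magnitude. A ratio of two such vectors therefore has at most $r^2$, whereas $e^{\delta(\cdot)}$ can have $2^N$. An algebraic argument then passes from large $\delta$ to almost every $\delta$.

**Theorem 2 (Classification of latent geometries).** For a norm on $\mathbb R^d$, the following are equivalent.

1. The norm is polyhedral.
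2. For some $n$, there is a nonzero fixed-effect-free moment.
3. For some $n$, $\Theta_I=\{\theta_0\}$ for every $\theta_0$ and every law of $(W,\nu,\xi)$ satisfying Assumption 2.

If the norm is polyhedral, statements 2 and 3 hold for all large $n$. If it is not, then for every $n$, Assumption 3 implies that $\theta_0$ is interior to $\Theta_I$.

**Remark 4 (Longer panels).** Consider (1) over any number of dates, with i.i.d. logistic shocks independent of the exogenous covariates, the initial network and $(\nu,\xi)$. If the norm is not polyhedral, any function of the network history that has conditional mean zero for all $(\nu,\xi)$ also has conditional mean zero for all $A\in\mathbb R^E$. The latent-distance structure then adds no moment equalities to the model with unrestricted dyad effects.

**Remark 5 (Scope).** For the positive results, only a bound on $K$ need be known, because $v\mapsto(a_k'v)_k$ embeds the latent space isometrically in $\mathbb R^K$ with the maximum norm. The negative result concerns fixed $n$ and an unrestricted joint law of the latent variables. It does not rule out informative bounds or consistency as $n\to\infty$.

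### 4.3 The Required Network Size

Adding coordinate-wise absolute differences is the direct multivariate extension of $|\xi_i-\xi_j|$. For this norm we determine the required network size up to a constant factor.

**Theorem 3 (City-block distance).** Let $\|v\|=\sum_{s=1}^d|v_s|$ and fix $\eta>0$.

1. If $(n!)^{4d+2}<2^N$, then nonzero fixed-effect-free moments exist, and Assumption 2 implies $\Theta_I=\{\theta_0\}$. The inequality holds for $d=1$ and $n\ge54$. For all large $d$, it holds whenever $n\ge(8+\eta)\,d\log_2d$.
2. For all large $d$ and $n\le(\tfrac12-\eta)\,d\log_2d$, there is no nonzero fixed-effect-free moment, and Assumption 3 implies that $\theta_0$ is interior to $\Theta_I$.

### 4.4 Lagged Network Statistics

Lagged links and common-friend counts are discrete, so they violate Assumption 2. A separate combinatorial argument covers them. Let $R_{ij0}=\sum_{k\ne i,j}D_{ik0}D_{jk0}$.

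**Theorem 4 (State dependence and transitivity from one transition).** Let the norm be polyhedral and let $X_{ij0}=(D_{ij0},R_{ij0})'$. There is an $n_1$, depending only on the norm, with the following property. If $n\ge n_1$ and every initial network has positive probability given $Z$ almost surely, then every $\theta\in\Theta_I$ has $\lambda=\lambda_0$.

**Remark 6 (Limits of Theorem 4).** The $n_1$ produced by the proof is very large, so this is an identification result and not a practical estimator. The conclusion cannot be extended to $\alpha_0$ without conditions on $Z$. Take $d=1$, the covariate $Z_{ij}=|Z_i-Z_j|$ used by Gao and Niu (2026), and $\xi_i=Z_i$. Then $(\alpha_0+s,(1+s)\xi)$ gives the same link probabilities for every $s\ge-1$.

## 5 Conclusion

In a logit network of fixed size with node effects, a latent distance can be differenced out at some network size exactly when its norm is polyhedral. On the line this takes five nodes and one explicit moment. With rich covariates, a finite network size gives point identification whatever the distribution of the heterogeneity. The smallest such size on the line, and rates of estimation, remain open.

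## Appendix A: Proofs

Write $x^G=\prod_{e\in G}x_e$. A polynomial $\sum_Gc_Gx^G$ acts on functions of graphs by $f\mapsto\sum_Gc_Gf(G)$. It annihilates $L_n$ exactly when it vanishes at $x=(e^{A_e})_e$ for all $(\nu,\xi)$. We repeatedly use the linear independence, on any interval, of exponentials $s\mapsto e^{as}$ with distinct exponents.

### Proof of Theorem 1

*Part 1.* Relabeling the nodes by $\pi$ multiplies every sign by $\operatorname{sgn}(\pi)$, so we may assume $\xi_1\le\dots\le\xi_5$.

A pentagon crosses each of the two outer gaps between consecutive positions twice. It crosses the gap between nodes 2 and 3 twice if it contains the edge $12$, and four times otherwise. The same holds for the gap between nodes 3 and 4 and the edge $45$. Hence

$$
e^{A(G)}=h\,u^{\mathbf 1\{12\notin G\}}v^{\mathbf 1\{45\notin G\}},
$$

where $h=e^{2\sum_i\nu_i-2(\xi_5-\xi_1)}$, $u=e^{-2(\xi_3-\xi_2)}$ and $v=e^{-2(\xi_4-\xi_3)}$. The transpositions $(12)$ and $(45)$ preserve this expression and reverse signs, so $\sum_G\operatorname{sgn}(G)e^{A(G)}=0$. By (2), with $S=S(W,\theta_0,A)$,

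$$
\mathbb E[m(D,W;\theta)\mid W,\nu,\xi]=S^{-1}\sum_G\operatorname{sgn}(G)\,e^{A(G)+W(G)'(\theta_0-\theta)},
$$

which vanishes at $\theta_0$.

*Part 2.* The gradient at $\theta_0$ is $-S^{-1}\sum_ek_eW_e$, where $k_e=\sum_{G\ni e}\operatorname{sgn}(G)e^{A(G)}$. For either transposition $\tau$ above, $k_{\tau e}=-k_e$. So $k_e=0$ on each edge fixed by one of them, and on the remaining edges $k_{14}=k_{25}=-k_{15}=-k_{24}$. The pentagons containing $14$ contribute as follows.

| Pentagon | 14235 | 14253 | 14325 | 14352 | 14523 | 14532 |
|---|---|---|---|---|---|---|
| $\operatorname{sgn}(G)e^{A(G)}/h$ | $uv$ | $-uv$ | $-uv$ | $v$ | $u$ | $-1$ |

Thus $k_{14}=-h(1-u)(1-v)$, and the formula holds with $\kappa=h(1-u)(1-v)/S$.

*Part 3.* A polynomial identity on fewer nodes is also one on four nodes, so take $n=4$. Suppose $\sum_Gc_Ge^{A(G)}\equiv0$. Varying $\nu$ shows that the sum vanishes separately over each class of graphs with a common degree sequence.

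Let $\omega$ be the difference of the indicators of two distinct graphs in one class. The degree equations give $\omega_{12}=\omega_{34}$, $\omega_{13}=\omega_{24}$, $\omega_{14}=\omega_{23}$ and $\omega_{12}+\omega_{13}+\omega_{14}=0$. So every other graph in the class of $G$ arises by removing a perfect matching contained in $G$ and adding one disjoint from $G$.

If $G$ is alone in its class, then $c_G=0$. Otherwise, since there are three perfect matchings, either exactly one is contained in $G$ or exactly one is disjoint from $G$. This matching $M$ takes part in every such exchange. Place one pair of $M$ at $0$ and the other at $s>0$. Then $M$ has total length $0$ and the other two matchings have length $2s$. The length of $G$ therefore differs from that of every other graph in its class. Varying $s$ gives $c_G=0$. ∎

### Proof of Proposition 2

*Part 1.* Given $\xi$, label each dyad $i<j$ with the smallest $k$ such that $\|\xi_i-\xi_j\|=a_k'(\xi_i-\xi_j)$. Call this labeling the *pattern* of $\xi$. It is determined by the signs of $M=N\binom K2$ linear forms on $\mathbb R^{nd}$. By the standard count of faces of a hyperplane arrangement, these forms have at most $\sum_{j\le nd}2^j\binom Mj\le(2M+1)^{nd}$ sign vectors. Hence

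$$
\#\{\text{patterns}\}\le(nK)^{2nd}. \tag{4}
$$

On a dyad $i<j$ with label $k$,

$$
A_{ij}=(\nu_i-a_k'\xi_i)+(\nu_j+a_k'\xi_j). \tag{5}
$$

For each node and label, count the edges of $G$ with that label at which the node is the smaller endpoint, and those at which it is the larger. For a fixed pattern, $e^{A(G)}$ depends on $G$ only through these $2nK$ counts, each of which takes at most $n$ values. Functions of the counts form a space of dimension at most $n^{2nK}$. Summing over patterns proves the bound.

*Part 2.* Sort the nodes along each coordinate, breaking ties arbitrarily. There are $(n!)^d$ possible lists of orders. Given the orders,

$$
\sum_{ij\in G}|\xi_{is}-\xi_{js}|=\sum_i\xi_{is}(p_{is}-q_{is}),
$$

where $p_{is}$ and $q_{is}$ count the neighbors of $i$ before and after it in order $s$. Each vector $p_{\cdot s}$ or $q_{\cdot s}$ takes at most $n!$ values. Since $p_{is}+q_{is}$ is the degree of $i$, the $d+1$ vectors $p_{\cdot1},\dots,p_{\cdot d},q_{\cdot1}$ determine all the counts and degrees. Hence $r_n\le(n!)^d(n!)^{d+1}$.

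*Part 3.* Call $g_1,\dots,g_{n-1}$ *$B$-independent* if $\sum_iz_ig_i\ne0$ for every nonzero integer vector $z$ with entries in $[-B,B]$. For $B=1$ this means that the subset sums are distinct. We prove a more general statement.

> **Claim.** If the norm has $n-1$ gradients that are $B$-independent, then no nonzero polynomial of degree at most $B$ in each variable vanishes at $(e^{A_e})_e$ for all $(\nu,\xi)$.

A finite convex function is differentiable almost everywhere, and its gradient is continuous on the set where it exists (Rockafellar, 1970, Theorem 25.5). Let $g_i$ be the gradient at $v_i$. Put $\xi_i=\Lambda^{n-i}v_i+\epsilon_i$ for $i<n$ and $\xi_n=\epsilon_n$. Choose the $\epsilon_i$ in the unit ball so that the norm is differentiable at every $\xi_i-\xi_j$, and call its gradient there $g_{ij}$.

For $i<j$, we have $(\xi_i-\xi_j)/\Lambda^{n-i}\to v_i$ as $\Lambda\to\infty$. Gradients of a norm are invariant to positive scaling, so $g_{ij}\to g_i$.

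Write $\ell_{ij}(\xi)=\|\xi_i-\xi_j\|$. Let $\omega\in\mathbb Z^E$ be nonzero with entries in $[-B,B]$, and let $j$ be the largest node incident to its support. The gradient of $\omega'\ell$ with respect to $\xi_j$ is $-\sum_{i<j}\omega_{ij}g_{ij}$. For large $\Lambda$, this is nonzero for all of the finitely many $\omega$.

Fix such a $\Lambda$, and choose a direction in which all the functions $\omega'\ell$ have nonzero derivative. A small move in that direction gives a configuration $\xi^*$ with $\omega'\ell(\xi^*)\ne0$ for every such $\omega$. At $\nu=0$ and $\xi=s\xi^*$ with $s>0$, a polynomial $\sum_zc_zx^z$ with $z\in\{0,\dots,B\}^E$ equals $\sum_zc_ze^{-s\,z'\ell(\xi^*)}$. The exponents are distinct, so this vanishes for all $s>0$ only if $c=0$. This proves the Claim, and $B=1$ gives $r_n=2^N$.

Finally, every gradient $g$ satisfies $g'v\le\|v\|$ for all $v$, with equality at the point where it is taken. If there are finitely many gradients, then $\|v\|=\max_gg'v$ on a dense set and hence everywhere. A nonpolyhedral norm therefore has infinitely many gradients. We can then choose $B$-independent ones successively, for any $B$ and $n$, because each step excludes only finitely many vectors. ∎

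### Proof of Proposition 3

*Part 1.* Write $L=L_n$ and $r=r_n$, and let $\mathrm{ev}_G$ be the functional $f\mapsto f(G)$ on $L$.

*Step 1: orders of magnitude.* We show that there is a constant $C\ge1$ with the following property. For each $f\in L$ with no zero coordinate, there is a set $\mathcal B$ of $r$ graphs such that every $G$ has some $H\in\mathcal B$ with

$$
|f(H)|\le|f(G)|\le C|f(H)|.
$$

This is an elementary form of the description of tropical linear spaces by flags of flats (Ardila and Klivans, 2006).

List the graphs in increasing order of $|f(G)|$. Put $G$ in $\mathcal B$ whenever $\mathrm{ev}_G$ is not spanned by the earlier functionals. This selects a basis of the dual of $L$, and each $\mathrm{ev}_G$ is a combination of basis elements listed no later than $G$. Only finitely many bases can occur, so the sum of the absolute coefficients is bounded by a constant $C$ depending only on $L$. Take $H$ to be the last element of $\mathcal B$ listed no later than $G$.

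*Step 2: widely spaced $\delta$.* Let $O$ be the set of $\delta$ whose $2^N$ sums $\delta(G)$ are pairwise more than $2\log C$ apart. It is open, and it contains large multiples of $(1,2,4,\dots,2^{N-1})$.

Suppose $f$ and $g=e^{\delta(\cdot)}f$ both lie in $L$ and have no zero coordinate. By Step 1, each $\delta(G)=\log|g(G)|-\log|f(G)|$ is within $\log C$ of one of at most $r^2$ numbers. Since $r^2<2^N$, two of the sums are within $2\log C$ of each other. Hence $\delta\notin O$.

*Step 3: generic $\delta$.* For $t\in\mathbb R^E$, let $M(t)$ be the matrix, in fixed bases, of the linear map

$$
L\to\mathbb R^{2^N}/L,\qquad f\mapsto(t^Gf(G))_G .
$$

Let $M_G(t)$ be $M(t)$ with the row $\mathrm{ev}_G$ appended. All entries are polynomials in $t$. Let $\rho$ and $\rho_G$ be the maximal ranks of these matrices over $t$. From each matrix choose a minor of that order which is not identically zero, a minor of order zero being $1$. Let $\Phi$ be the product of these minors. Then $\Phi$ is a nonzero polynomial, and all the matrices have maximal rank wherever $\Phi\ne0$.

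Since $O$ is open and nonempty, there is $\delta^*\in O$ such that $t^*=(e^{\delta_e^*})_e$ has $\Phi(t^*)\ne0$. By Step 2, every element of $\ker M(t^*)$ has a zero coordinate. A real vector space is not a finite union of proper subspaces, so a single $\mathrm{ev}_{G^*}$ vanishes on the whole kernel. Therefore $\rho_{G^*}=\rho$.

It follows that, for every $t$ with $\Phi(t)\ne0$, each $f\in\ker M(t)$ has $f(G^*)=0$. Thus $\delta$ is separating whenever $\Phi((e^{\delta_e})_e)\ne0$. For $\theta\ne\theta_0$, apply Assumption 2 with $b=\theta_0-\theta$ and $\Psi=\Phi$. Proposition 1 then gives $\theta\notin\Theta_I$.

*Part 2.* We perturb the mixing distribution, in the manner of Chamberlain (2010) and Bonhomme, Dano and Graham (2023). Let $\varphi(\nu,\xi)=(e^{A(G)})_G$. These vectors span $\mathbb R^{2^N}$, $\varphi$ is continuous, and $\mu$ has full support. So $\Sigma=\int_\Gamma\varphi\varphi'\,d\mu$ is positive definite for a large enough closed ball $\Gamma$.

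Let $F_w$ be the true law of $(\nu,\xi)$ given $W=w$, and put $d\tau_w=dF_w/S(w,\theta_0,A)$. Then $f_{\theta_0}=\int\varphi\,d\tau_w$. By Assumption 3, $\tau_w\ge\varepsilon'\mu$ on $\Gamma$ for some $\varepsilon'>0$ not depending on $w$. Define

$$
d\tilde\tau_w=d\tau_w+\mathbf 1_\Gamma\,\varphi'\Sigma^{-1}(f_\theta-f_{\theta_0})\,d\mu,
$$

so that $\int\varphi\,d\tilde\tau_w=f_\theta$. Because $W$ is bounded, $f_\theta\to f_{\theta_0}$ uniformly in $w$ as $\theta\to\theta_0$. Hence there is a neighborhood of $\theta_0$ on which $\tilde\tau_w\ge0$ for almost every $w$.

For such $\theta$, the measure $d\tilde F_w=S(w,\theta,A)\,d\tilde\tau_w$ has total mass $\sum_Ge^{w(G)'\theta}f_\theta(G)=1$. Under $(\theta,\tilde F_w)$, the graph $G$ has probability $e^{w(G)'\theta}f_\theta(G)=\mathbb P(D=G\mid W=w)$. So $\theta\in\Theta_I$. ∎

### Proof of Theorem 2

For a polyhedral norm, Proposition 2 gives $\log r_n=O(n\log n)$. Thus $r_n^2<2^N$ for all large $n$, and Propositions 1 and 3 give statements 2 and 3.

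For any other norm, $r_n=2^N$ for every $n$. Statement 2 fails by Proposition 1, and Proposition 3 shows that $\theta_0$ is interior to $\Theta_I$ under Assumption 3. Assumptions 2 and 3 both hold when $W$ is uniform on a cube and $(\nu,\xi)$ is an independent standard normal vector. Hence statement 3 fails too. ∎

### Proof of Theorem 3

*Part 1.* By Proposition 2, the stated inequality implies $r_n^2<2^N$, so Propositions 1 and 3 apply.

For $d=1$, we have $6\log_2(54!)<1423<1431=\binom{54}2$. The inequality persists for larger $n$ because $6\log_2(n+1)<n$ for $n\ge54$.

For general $d$, it suffices that $(n-1)/\log_2n>8d+4$. The left side increases in $n$ and is asymptotic to $(8+\eta)d$ at $n=(8+\eta)d\log_2d$.

*Part 2.* We use the coin-weighing theorem of Lindström (1965) and Cantor and Mills (1966): as $k\to\infty$, there are $k$ vectors in $\{0,1\}^{d_k}$ with distinct subset sums, where $d_k=(2+o(1))k/\log_2k$.

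Take $k=\lfloor(\tfrac12-\eta)d\log_2d\rfloor$, with $\eta<\tfrac12$. Then $d_k<d$ for large $d$. Replace each zero entry by $-1$, and append ones to reach length $d$. The subset sums remain distinct, because an appended coordinate reveals the size of the subset. Every vector in $\{-1,1\}^d$ is a gradient of the city-block norm. Proposition 2 therefore gives $r_n=2^N$ for $n\le k$, and Propositions 1 and 3 finish the proof. ∎

### Proof of Theorem 4

*Step 1: a family of tetrads.* Let $I$ and $J$ be sets of nodes, with every index in $I$ smaller than every index in $J$. A *rectangle* $q=\{i,h\}\times\{j,k\}\subseteq I\times J$ splits into the matchings $q^+=\{ij,hk\}$ and $q^-=\{ik,hj\}$. Call $q$ *constant* in a pattern if its four dyads have the same label. By (5), this implies $A(q^+)=A(q^-)$.

We construct a family $\mathcal Q$ of edge-disjoint rectangles such that, for any two patterns, some member is constant in both.

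A pair of patterns colors the dyads with $\chi=K^2$ colors. Put $s_1=\chi+1$ and $s_2=\chi\binom{\chi+1}2+1$. Every $\chi$-colored $s_1\times s_2$ array contains a one-colored rectangle. Indeed, each column repeats a color in some pair of rows, and two columns must agree on both the pair and the color.

Take $|I|=ls_1$ and $|J|=ls_2$, and split $I\times J$ into $l^2$ such arrays. Choose one rectangle in each, uniformly and independently. For a given pair of patterns, the probability that no chosen rectangle is one-colored is at most $(1-(s_1s_2)^{-2})^{l^2}$. By (4), there are $e^{O(l\log l)}$ pairs of patterns on $I\cup J$. A union bound shows that $\mathcal Q$ exists for large $l$. Fix such an $l$ and set $n_1=l(s_1+s_2)+l^2$.

*Step 2: separation.* We show that $\delta$ is separating if $\delta(q^+)\ne\delta(q^-)$ for all $q\in\mathcal Q$. Define

$$
u_q=x^{q^+}-x^{q^-},\qquad v_q=e^{\delta(q^+)}x^{q^+}-e^{\delta(q^-)}x^{q^-}.
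$$

Then $v_q-e^{\delta(q^-)}u_q$ is a nonzero multiple of $x^{q^+}$. Let $G^*=\bigcup_qq^+$. Multiplying over $q$ expresses $x^{G^*}$ as a linear combination of the polynomials

$$
P_{\mathcal S}=\prod_{q\in\mathcal S}u_q\prod_{q\in\mathcal Q\setminus\mathcal S}v_q,\qquad\mathcal S\subseteq\mathcal Q .
$$

These have degree at most one in each variable, because the rectangles are edge-disjoint.

For each $\mathcal S$, either every pattern has a constant rectangle in $\mathcal S$, or every pattern has one in $\mathcal Q\setminus\mathcal S$. Otherwise there would be two patterns with no common constant rectangle in $\mathcal Q$. In the first case $P_{\mathcal S}$ vanishes at every $(e^{A_e})_e$, so it annihilates $L_n$. In the second it vanishes at every $(e^{A_e-\delta_e})_e$, so it annihilates $e^{-\delta(\cdot)}L_n$.

If $f$ and $e^{\delta(\cdot)}f$ both lie in $L_n$, then every $P_{\mathcal S}$ annihilates $f$. Hence $f(G^*)=0$, and $\delta$ is separating.

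*Step 3: choice of the initial network.* Write $\theta_0-\theta=(\bar\alpha',\bar\beta,\bar\gamma)'$ with $(\bar\beta,\bar\gamma)\ne0$, so that

$$
\delta_e=Z_e'\bar\alpha+\bar\beta D_{e0}+\bar\gamma R_{e0}.
$$

Given $Z$, form $F\subseteq I\times J$ by taking one dyad from each $q\in\mathcal Q$ with $Z(q^+)'\bar\alpha=Z(q^-)'\bar\alpha$.

If $\bar\beta\ne0$, take the initial network to be $F$. It is bipartite between $I$ and $J$, so $R_{e0}=0$ on $I\times J$.

If $\bar\beta=0$, assign each dyad of $F$ its own node outside $I\cup J$. Link that node to the dyad's two endpoints, and include no other links. Then $R_{e0}=\mathbf 1\{e\in F\}$ on $I\times J$.

In both cases $\delta(q^+)\ne\delta(q^-)$ for every $q\in\mathcal Q$. The chosen initial network has positive probability given $Z$. By Step 2 and Proposition 1, $\theta\notin\Theta_I$. ∎

### Proofs of Remarks 3 and 4

For Remark 3, suppose first that $W$ has a density. Then so does $(e^{W_e'b})_e$, and the zero set of $\Psi$ is null.

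In the two node-based examples, the functions $\delta_e=W_e'b$ of $(Z_1,\dots,Z_n)$ are real analytic on a connected open set of full measure. They are positively homogeneous of a common positive degree. They are also linearly independent, since only $\delta_{ij}$ has a nonzero mixed derivative in $(Z_i,Z_j)$. At almost every point, their values are therefore linearly independent over $\mathbb Q$. Along the ray through such a point, $\Psi((e^{\delta_e})_e)$ is a nontrivial sum of exponentials with distinct exponents. It is thus a nonzero analytic function, and it vanishes only on a null set.

For Remark 4, fix $\theta$, the exogenous covariates and the initial network. The mean of any function of the network history is a rational function of $(e^{A_e})_e$ whose denominator is positive for all $A\in\mathbb R^E$. If the mean vanishes for all $(\nu,\xi)$, so does the numerator. Apply the Claim in the proof of Proposition 2, with $B$ at least the degree of the numerator. It shows that the numerator is the zero polynomial. ∎
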